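# Exact conditions for the discrete Lyapunov method in stochastic systems of a random structure with concentration points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic differential equations with a random structure and jumps, whose drift and diffusion are $O(|x|)$ near the origin. The jump moments are well-ordered stopping times and may have infinitely many concentration points. We assume that the solution exists and that a Lyapunov function decreases in mean from jump to jump at a non-summable rate, without increasing at concentration points. Asymptotic stochastic stability then follows from one condition linking the intervals $d_k$ between jumps with the jump constants $L_k$. For non-random moments, the condition says that the $d_k$ are bounded and $\sum_{k:\,L_{k+1}>\theta}e^{-c/d_k}<\infty$ for some $c>0$ and $\theta<1$. It is necessary and sufficient for the criterion to hold for all systems with the given moments and constants. For general stopping times, an exact integral test determines which functions may replace $e^{-c/d_k}$. If all moments lie in a fixed bounded interval, no bound on the jumps is needed. These results strengthen the main theorem of Lukashiv, Malyk, Chepeleva and Nazarov.

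## 1. Introduction

Stability theorems for systems with jumps usually allow only finitely many jumps in a bounded time interval. For systems of a random structure, the Lyapunov method was developed in [2]; a recent treatment of renewal jump moments is [4]. Lukashiv, Malyk, Chepeleva and Nazarov [1] admitted a concentration point $t_k\uparrow t_\infty<\infty$, and [3] gives further sufficient conditions in connection with stabilization. The continuation of deterministic solutions past such points is studied in [5].

The main result of [1] is its Theorem 2 (we use the numbering of the arXiv version). It assumes non-random moments, Lipschitz coefficients, and summable squared Lipschitz constants $L_k$ of the jumps. It deduces asymptotic stochastic stability from the inequality $lv_k\le -a_k$. Here $l$ is the discrete Lyapunov operator, and both $v_k$ and $a_k$ are Lyapunov functions.

A simple example shows why a different theorem is needed. Let

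$$dx=x\,dt,\qquad x(t_k)=\frac{k}{k+1}\,x(t_k-),\qquad t_k=1-2^{-k}.$$

Then $x(t_k)=e^{t_k}x(0)/(k+1)$, so the system is stable and reaches zero at $t=1$. But a late step hardly changes the state, so a Lyapunov function cannot decrease by an amount independent of $k$. The same obstruction occurs at every concentration point with $L_k\to0$: the hypothesis of [1], imposed at all states, cannot be met there (Theorem 3).

A second difficulty is that $l$ sees the solution only at the jump moments. For deterministic systems, a bound on the growth between these moments is enough to recover stability [6]. For stochastic systems with exponential decay one can use the Borel–Cantelli lemma, as in [7]. Without a decay rate, the noise may produce infinitely many large excursions, each erased by the next jump. We determine when this can happen.

Our main result, Theorem 2, assumes that the drift and diffusion are $O(|x|)$ near zero. It improves Theorem 2 of [1] in three ways.

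- The uniform decrease $a_k$ is replaced by a non-summable one, which is attainable at a concentration point.
- The condition $\sum L_k<\infty$ is dropped altogether in the setting of [1]. In general it is replaced by a joint condition on the jumps and the intervals between them.
- The moments may be stopping times that depend on the noise and on the jumps. They may concentrate with any probability, a case proposed for future study in [1]. Infinitely many concentration points are allowed if the solution is continued through them without increasing the Lyapunov function.

Section 3 proves that the joint condition is exact for non-random moments (Theorem 4), and that the integral test for stopping times is exact (Theorem 5). For bounded intervals and unrestricted jumps, it also finds which rates $\exp(-p\ln^2|x|)$ of decrease imply stability (Theorem 6). Sections 4 and 5 contain applications.

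## 2. Problem statement

Let $(\Omega,\mathfrak F,(\mathfrak F_t),\mathbf P)$ satisfy the usual conditions, and let $w$ be an $(\mathfrak F_t)$-Wiener process. We write $|\cdot|$ for the Euclidean norm of a vector or a matrix.

The moments are indexed by a countable well-ordered set $\mathbb I$ with least element $0$ and no greatest element. The successor of $k$ is $k+1$. A non-zero index that is not a successor is a *limit index*. The moments $t_k$ are finite stopping times with

$$t_0=0,\qquad d_k:=t_{k+1}-t_k>0,\qquad t_k=\sup_{j<k}t_j\ \text{ for limit }k .$$

Put $t_\infty=\sup_k t_k\le\infty$. The intervals $[t_k,t_{k+1})$ partition $[0,t_\infty)$. In [1], $\mathbb I=\mathbb N_0$ and $t_\infty<\infty$. Limit indices describe additional concentration points.

Consider the equation

$$dx(t)=a(t,\xi(t),x(t))\,dt+b(t,\xi(t),x(t))\,dw(t),\qquad t_k\le t<t_{k+1},\tag{1}$$

with jumps

$$\Delta x(t_{k+1})=g_{k+1}\bigl(t_{k+1},\xi(t_{k+1}-),\eta_{k+1},x(t_{k+1}-)\bigr)\tag{2}$$

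and initial data

$$x(0)=x_0\in\mathbb R^m,\qquad \xi(0)=y\in\mathbf Y,\qquad \eta_0=h\in\mathbf H.\tag{3}$$

Here $\xi$ is an adapted càdlàg process in a finite set $\mathbf Y$, and $\eta_k$ is an $\mathfrak F_{t_k}$-measurable element of a measurable space $\mathbf H$. Independent Markov chains are a special case. The coefficients are measurable. For some $A,B,r_0>0$ and non-random $L_k\in[0,\infty]$ they satisfy

$$|a(t,y,x)|\le A|x|,\qquad |b(t,y,x)|\le B|x|\qquad\text{for }|x|\le 2r_0,\tag{4}$$

$$|g_k(t,y,h,x)|^2\le L_k|x|^2\qquad\text{for all }x.\tag{5}$$

The value $L_k=\infty$ means that $g_k$ is unrestricted.

A *solution* is an adapted process on $[0,t_\infty)$ that is continuous and satisfies (1) on each $[t_k,t_{k+1})$, has a finite left limit at $t_{k+1}$, and satisfies (2) and (3). We suppose that a solution is given for all initial data; the moments may depend on it. Uniqueness is not used. For $\mathbb I=\mathbb N_0$ and Lipschitz $a,b$, a solution is constructed interval by interval.

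At a limit index the natural rule is $x(t_k)=x(t_k-)$, but only condition (8) below will matter. If $t_\infty<\infty$ and $x(t_\infty-)=0$, the solution is continued by zero.

**Definition 1.** For measurable functions $v_k(t,y,h,x)\ge0$ put $V_k=v_k(t_k,\xi(t_k),\eta_k,x(t_k))$. The *discrete Lyapunov operator* is

$$lv_k=\mathbf E\{V_{k+1}\mid\mathfrak F_{t_k}\}-V_k .$$

**Definition 2.** The family $(v_k)$ is a *Lyapunov function* if

$$\alpha_1(|x|)\le v_k(t,y,h,x)\le\alpha_2(|x|),\tag{6}$$

where $\alpha_1,\alpha_2$ are finite and non-decreasing, $\alpha_1(r)>0$ for $r>0$, $\alpha_1(\infty)=\infty$ and $\alpha_2(0+)=0$.

It is *dissipative* if there are measurable $u_k(t,y,h,x)\ge0$ such that, for all initial data, almost surely,

$$lv_k\le-U_k,\qquad U_k:=u_k(t_k,\xi(t_k),\eta_k,x(t_k)),\tag{7}$$

$$V_k\le\liminf_{j\uparrow k}V_j\qquad\text{for every limit index }k,\tag{8}$$

$$\sum_{k\ge n}\ \inf_{r\le|x|\le R}u_k(t_k,\xi(t_k),\eta_k,x)=\infty\qquad\text{for all }n\in\mathbb I,\ 0<r<R.\tag{9}$$

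For $\mathbb I=\mathbb N_0$, condition (8) is empty, and (9) holds for instance when $u_k=\sigma_k|x|^2$ with $\sum\sigma_k=\infty$. Divergence conditions of this kind are familiar from stochastic approximation [8].

**Definition 3.** The system (1)–(3) is *asymptotically stochastically stable on the whole* if $x(t)\to0$ almost surely as $t\uparrow t_\infty$ for all initial data, and

$$\lim_{x_0\to0}\ \sup_{y,h}\ \mathbf P\Bigl\{\sup_{t<t_\infty}|x(t)|>\varepsilon\Bigr\}=0\qquad\text{for every }\varepsilon>0.$$

After continuation by zero, this gives the property of the same name in [1].

**Definition 4.** A non-increasing function $\psi:(0,\infty)\to[0,\infty)$ is *admissible* in either of two cases:

(a) $\psi(s)=c/s$ with $c>0$, and every $t_{k+1}$ is $\mathfrak F_{t_k}$-measurable (for example, the moments are non-random);

(b) the moments are arbitrary stopping times as above, and

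$$\int_0^1\sqrt{\psi(s)/s}\;ds<\infty.\tag{10}$$

For $\theta\in[0,1)$ and admissible $\psi$, define

$$Z=\sup_k d_k+\sum_{k:\ L_{k+1}>\theta}e^{-\psi(d_k)}.\tag{11}$$

The first theorem compares

$$X_n=\sup_{k\ge n}|x(t_k)|\qquad\text{and}\qquad X_n^*=\sup_{t_n\le t<t_\infty}|x(t)|.$$

**Theorem 1.** Let (4) and (5) hold, let $\theta\in[0,1)$, and let $\psi$ be admissible. For all $R>0$ and $\gamma\in(0,1)$ there is a constant $K$, depending only on $A,B,r_0,\theta,\psi,R,\gamma$, such that

$$\mathbf P\{X_n^*>\varepsilon,\ X_n\le\varepsilon/K,\ Z\le R\}\le\gamma\tag{12}$$

for every solution, every $n\in\mathbb I$ and every $\varepsilon\in(0,r_0)$.

*Proof of Theorem 1.*

*Step 1: the logarithm of the norm.* Choose a concave non-decreasing $C^2$ function $\chi$ that equals $r$ on $[0,r_0]$ and is constant on $[2r_0,\infty)$. Then $r\chi'(r)\le\chi(r)\le r$. For $f(x)=\ln\chi(|x|)$ we have $|\nabla f|\le1/|x|$ and $|\nabla^2f|\le C/|x|^2$, and both derivatives vanish for $|x|\ge2r_0$. By (4),

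$$M(t)=\int_0^t\mathbf 1_{\{s<t_\infty,\ x(s)\ne0\}}\,\nabla f(x(s))^{T}b(s,\xi(s),x(s))\,dw(s)$$

is a continuous martingale on $[0,\infty)$ with $d\langle M\rangle\le B^2dt$.

Itô's formula gives a constant $\kappa=\kappa(A,B,r_0)$ such that, on $\{x(t_k)\neq0\}$,

$$|f(x(t))-f(x(s))-M(t)+M(s)|\le\kappa(t-s),\qquad t_k\le s\le t<t_{k+1}.\tag{13}$$

At first (13) holds only before $x$ reaches zero. But it keeps $f(x)$ bounded on the interval, so zero is not reached. On $\{x(t_k)=0\}$ we have $x\equiv0$ on $[t_k,t_{k+1})$, by (4) and Gronwall's inequality for the solution stopped at $|x|=r_0$.

We also use the exponential martingale inequality. If $T$ is a stopping time, $s>0$ is $\mathfrak F_T$-measurable and $\lambda>0$, then on $\{T<\infty\}$, for either sign,

$$\mathbf P\Bigl\{\sup_{0\le u\le s}\pm\bigl(M(T+u)-M(T)\bigr)\ge\lambda\Bigm|\mathfrak F_T\Bigr\}\le e^{-\lambda^2/(2B^2s)}.\tag{14}$$

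*Step 2: intervals with $L_{k+1}\le\theta$.* Let $T$ be the first time $t\ge t_n$ that lies in such an interval and satisfies $|x(t)|\ge\varepsilon$. It is a countable infimum of stopping times. When finite it is attained, because $\mathbb I$ is well ordered.

Choose $\lambda_1$ with $e^{-\lambda_1^2/(2B^2R)}=\gamma/2$. By (14), outside an event of probability at most $\gamma/2$, either $T=\infty$ or $M(T+u)-M(T)>-\lambda_1$ for all $u\le R$. In the second case, let $T\in[t_k,t_{k+1})$ and suppose $Z\le R$. Then (5) and (13) give

$$|x(t_{k+1})|\ge(1-\sqrt\theta)\,|x(t_{k+1}-)|\ge(1-\sqrt\theta)\,\varepsilon\, e^{-\lambda_1-\kappa R}.$$

Hence, for $K>e^{\lambda_1+\kappa R}/(1-\sqrt\theta)$,

$$\mathbf P\{T<\infty,\ X_n\le\varepsilon/K,\ Z\le R\}\le\gamma/2 .$$

*Step 3: an estimate on one interval.* Put

$$O_k=\sup_{0\le s\le d_k}\bigl(M(t_k+s)-M(t_k)\bigr),\qquad \beta=\frac{\gamma}{2(R+1)}.$$

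We claim that there is a constant $\lambda_2$ such that, for all $k$ and all $\Gamma\in\mathfrak F_{t_k}$,

$$\mathbf P\{\Gamma,\ O_k>\lambda_2,\ d_k\le R\}\le\beta\,\mathbf E\bigl\{\mathbf 1_\Gamma e^{-\psi(d_k)}\bigr\}.\tag{15}$$

This is akin to the maximal inequalities for non-moderate functions in [9]; we prove it directly. In case (a), apply (14) with $s=d_k$ and $\lambda_2^2=2B^2(c+R\ln(1/\beta))$.

In case (b), put for $j\ge1$

$$s_j=R2^{-j},\qquad \mu_j=B\sqrt{2s_j\bigl(\psi(s_j)+\ln(2^j/\beta)\bigr)},\qquad\lambda_2=\sum_{j\ge1}\mu_j .$$

Since $\sqrt{s_j\psi(s_j)}\le2\int_{s_j/2}^{s_j}\sqrt{\psi(s)/s}\,ds$, condition (10) gives $\lambda_2<\infty$.

The blocks $(s_j,2s_j]$ partition $(0,R]$. So if $d_k\le R$ and $O_k>\lambda_2$, then for some $j$

$$d_k>s_j\quad\text{and}\quad\sup_{s_j\le s\le2s_j}\bigl(M(t_k+s)-M(t_k+s_j)\bigr)>\mu_j .$$

The event $\Gamma\cap\{d_k>s_j\}$ belongs to $\mathfrak F_{t_k+s_j}$. By (14), the part of $\Gamma$ on which the last display holds has probability at most

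$$\beta2^{-j}e^{-\psi(s_j)}\,\mathbf P\{\Gamma,\ d_k>s_j\}\le\beta2^{-j}\,\mathbf E\bigl\{\mathbf 1_\Gamma e^{-\psi(d_k)}\bigr\}.$$

Summing over $j$ proves (15).

*Step 4: intervals with $L_{k+1}>\theta$.* In this step all indices are of this kind. Let

$$\Gamma_k=\Bigl\{\sum_{j<k}e^{-\psi(d_j)}\le R\Bigr\}\in\mathfrak F_{t_k}.$$

Then $\{Z\le R\}\subset\Gamma_k$. Also $\sum_k\mathbf 1_{\Gamma_k}e^{-\psi(d_k)}\le R+1$: in any finite subsum, the last non-zero term is at most $1$ and the earlier terms total at most $R$. By (15),

$$\mathbf P\{Z\le R,\ O_k>\lambda_2\text{ for some }k\}\le\beta(R+1)=\gamma/2 .$$

Take $K\ge e^{\lambda_2+\kappa R}$. Outside this event, if $Z\le R$ and $X_n\le\varepsilon/K$, then (13) gives $\chi(|x(t)|)\le\varepsilon$ on all these intervals with $k\ge n$. Since $\varepsilon<r_0$, this means $|x(t)|\le\varepsilon$. Together with Step 2, this proves (12).

*End of proof of Theorem 1.*

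**Theorem 2.** Let (4) and (5) hold, and let the system (1)–(3) have a dissipative Lyapunov function. Define $Z$ by (11), with any $\theta\in[0,1)$ and any admissible $\psi$.

1. For all initial data, $x(t)\to0$ as $t\uparrow t_\infty$ almost surely on $\{Z<\infty\}$. In particular, $x(t_\infty-)=0$ almost surely on $\{t_\infty<\infty\}$, whatever the constants $L_k$.

2. If $Z<\infty$ almost surely for all initial data and

$$\lim_{R\to\infty}\ \sup_{|x_0|\le1,\ y,\ h}\mathbf P\{Z>R\}=0,\tag{16}$$

then the system is asymptotically stochastically stable on the whole.

*Proof of Theorem 2.* We start with the classical supermartingale argument [8, 10], carried out on $\mathbb I$. For $j\le k$,

$$\mathbf E\Bigl\{V_k+\sum_{j\le i<k}U_i\Bigm|\mathfrak F_{t_j}\Bigr\}\le V_j .\tag{17}$$

This follows by transfinite induction on $k$. The successor step is (7). For a limit index $k$, take indices $k_1<k_2<\dots$ with supremum $k$, and use (8) and Fatou's lemma.

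Thus $(V_k)$ is a non-negative supermartingale. Doob's maximal and upcrossing inequalities hold on finite subsets of $\mathbb I$, with bounds independent of the subset, and so they hold on $\mathbb I$. Therefore $V_k$ is almost surely bounded and has a limit along $\mathbb I$. Moreover, for $\delta>0$,

$$\mathbf P\{X_0>\delta\}\le\frac{\alpha_2(|x_0|)}{\alpha_1(\delta)},\qquad\mathbf E\sum_kU_k\le\alpha_2(|x_0|).\tag{18}$$

So $X_0<\infty$ and $\sum U_k<\infty$ almost surely. By (9), $\inf_{k\ge n}|x(t_k)|=0$ for every $n$. By (6), the limit of $V_k$ is zero, and hence $X_n\downarrow0$ almost surely.

Let $\varepsilon\in(0,r_0)$. Theorem 1 gives, for every $n$,

$$\mathbf P\Bigl\{\limsup_{t\uparrow t_\infty}|x(t)|>\varepsilon,\ Z\le R\Bigr\}\le\gamma+\mathbf P\{X_n>\varepsilon/K\}.$$

The last term tends to zero along $\mathbb I$. Since $\gamma$, $R$ and $\varepsilon$ are arbitrary, $x(t)\to0$ almost surely on $\{Z<\infty\}$.

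The function $\psi(s)=\max(0,\ln(1/s))$ satisfies (10) and gives $Z\le2t_\infty$. This completes part 1.

For part 2, (12) and (18) yield

$$\mathbf P\{X_0^*>\varepsilon\}\le\mathbf P\{Z>R\}+\gamma+\frac{\alpha_2(|x_0|)}{\alpha_1(\varepsilon/K)}.$$

Choose $R$ large by (16) and $\gamma$ small. This fixes $K$, and the last term tends to zero as $x_0\to0$.

*End of proof of Theorem 2.*

**Remark 1.** If the law of the moments does not depend on the initial data, (16) follows from $Z<\infty$ almost surely. Part 2 also applies whenever $t_\infty$ is bounded by a constant.

**Remark 2.** In [1], the Lipschitz conditions and the presence of the trivial solution give (4) and (5). The moments are non-random with $t_\infty<\infty$, and $u_k=a_k$ satisfies (9). So Theorem 2 contains Theorem 2 of [1], without using $\sum L_k<\infty$. The positivity of the lower bounds for $v_k$ and $a_k$, which we need here, is also used in formulas (24) and (26) of [1].

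The next statement explains why the uniform decrease had to be replaced by (9).

**Theorem 3.** Let (4) and (5) hold, let $\mathbb I=\mathbb N_0$, and let the moments be non-random, with $d_k\to0$ and $L_k\to0$. Suppose that a Lyapunov function satisfies $lv_k\le-\rho(|x(t_k)|)$ for solutions started from every state at every moment $t_j$, where $\rho\ge0$ is non-decreasing. Then $\rho=0$ on $(0,r_0/2]$. If (4) holds for all $x$, then $\rho\equiv0$.

*Proof of Theorem 3.* Fix $r\in(0,r_0/2]$ and $N\in\mathbb N$. Start the solution at $t_k$ with $|x(t_k)|=2r$. For $L_j<1$, concavity of $\chi$ shows that the $j$-th jump multiplies $\chi(|x|)$ by at least $1-\sqrt{L_j}$. Together with (13) and (14), this gives

$$\mathbf P\Bigl\{\min_{0\le j<N}|x(t_{k+j})|\ge r\Bigr\}\to1\qquad(k\to\infty).$$

On the other hand, $\alpha_2(2r)\ge\sum_{j<N}\mathbf E\rho(|x(t_{k+j})|)$. Hence $\alpha_2(2r)\ge N\rho(r)$ for every $N$, so $\rho(r)=0$. If (4) holds for all $x$, then $r_0$ is arbitrary.

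*End of proof of Theorem 3.*

## 3. Exactness of the conditions

All counterexamples in this section are scalar and do not use $\xi$ or $\eta$. Their coefficients are defined for $x\ge0$ and extended as odd functions. We write $\mathcal N$ for a standard normal variable. There is an absolute constant $c_0>0$ with $\mathbf P\{\mathcal N>z\}\ge c_0e^{-z^2}$ for $z\ge0$.

The following construction is used twice. Let the moments be non-random. Choose *active* indices $k_1<k_2<\dots$ with $t_{k_i}\to\infty$, and positive *levels* $1/8\ge q_1\ge q_2\ge\dots$ tending to zero. Put $a=0$. For a non-active $k$, put $b=0$ on $[t_k,t_{k+1})$ and $g_{k+1}=0$. For $k=k_i$ and $q=q_i$, put

$$b(t,x)=B\min\{(x-q)^+,(2-x)^+\},\qquad t_k\le t<t_{k+1},$$

$$x+g_{k+1}(x)=\begin{cases}x,&0\le x\le q/2,\\[2pt] \tfrac32x-\tfrac14q,&q/2\le x\le q,\\[2pt] \tfrac54q+q(x-q),&x\ge q.\end{cases}$$

The Lipschitz constants of $b$ and $g_{k+1}$ are $B$ and $1-q$. At limit indices the solution is continued by continuity. For $\varepsilon\in(0,1]$, define the independent events

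$$E_i=\Bigl\{B\bigl(w(t_{k_i+1})-w(t_{k_i})\bigr)-\tfrac12B^2d_{k_i}>\ln(4\varepsilon/q_i)\Bigr\}.$$

**Lemma 1.** This system has a dissipative Lyapunov function, and $|x(t_j)|\le8|x(t_k)|$ for $j\ge k$. If $\sum_i\mathbf P(E_i)=\infty$, then $\limsup_{t\to\infty}|x(t)|\ge\varepsilon$ almost surely for every $x_0\ne0$.

*Proof of Lemma 1.* By symmetry we consider non-negative solutions. On an active interval, a solution starting in $(q,2)$ stays in $[q,2]$, and all others are constant. So $x=x(t_k)$ and $x'=x(t_{k+1})$ satisfy

$$x'=x\ \text{ if }x\le q/2,\qquad \min(x,\tfrac54q)\le x'\le4q\max(1,x)\ \text{ in all cases}.\tag{19}$$

Let $\hat q_k$ be the level of the first active index that is at least $k$, and put

$$v_k(x)=\min\{8|x|,\ \max(|x|,4\hat q_k)\}.$$

Then $|x|\le v_k(x)\le8|x|$. If $x'=x$, then $v_{k+1}(x')\le v_k(x)$. On an active step with $x>q/2$, we have $v_k(x)=\max(x,4q)$, while (19) gives $v_{k+1}(x')\le\max(x/2,4q)$.

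Only finitely many active indices precede a limit index, so (8) holds with equality. Thus $V_k$ never increases, which gives the bound with the factor $8$. Conditions (7) and (9) hold with $u_{k_i}(x)=\frac12|x|\mathbf 1_{\{|x|\ge8q_i\}}$ and $u_k=0$ otherwise.

By (19) and induction, $x(t_{k_i})\ge\min(x_0,\frac54q_i)$. For $x_0>0$ and large $i$, this gives $x(t_{k_i})-q_i\ge q_i/4$. Suppose that $x<\varepsilon$ throughout such an interval. Then $x-q_i$ is a geometric Brownian motion there, and on $E_i$ its final value exceeds $\varepsilon$, a contradiction. So $x$ reaches $[\varepsilon,\infty)$ on this interval whenever $E_i$ occurs. The second Borel–Cantelli lemma finishes the proof.

*End of proof of Lemma 1.*

**Theorem 4.** Fix non-random moments $(t_k)$ and constants $L_k\in[0,\infty]$. The following statements are equivalent.

1. Every system with these moments that satisfies (4), (5) and has a dissipative Lyapunov function is asymptotically stochastically stable on the whole.

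2. For some $c>0$ and $\theta\in[0,1)$,

$$\sup_kd_k<\infty\qquad\text{and}\qquad\sum_{k:\ L_{k+1}>\theta}e^{-c/d_k}<\infty.\tag{20}$$

If statement 2 fails, there is a counterexample to statement 1 in which $a,b$ are globally Lipschitz in $x$, each $g_k$ has Lipschitz constant at most $\sqrt{L_k}$, and $\limsup_{t\to\infty}|x(t)|\ge1$ almost surely for every $x_0\ne0$.

*Proof of Theorem 4.* Statement 2 implies statement 1 by Theorem 2. Suppose that statement 2 fails.

First let the $d_k$ be unbounded. Since $d_k\le t_j$ for $k<j$, there are indices $k_1<k_2<\dots$ with $d_{k_n}\ge4n+1$. Take $b=0$ and $g_k=0$. Starting at $t_{k_n}$, let $a=x$ for a time $2n$ and then $a=-x$ for a time $2n+1$. Put $a=0$ at all other times.

Each selected step divides $x$ by $e$, so $v_k=|x|$ is dissipative. Yet the maximum of $|x|$ on the $n$-th selected interval is $e^{n+1}|x_0|$.

Now let $d_k\le D$ for all $k$, so that the series in (20) diverges for all $c$ and $\theta$. As $e^{-c/s}\le s/c$, the terms with $t_k\le T$ total at most $(T+D)/c$. We can therefore choose finite sets of indices $J_3,J_4,\dots$, each lying after the previous one, such that

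$$t_k\ge n\ \text{ and }\ \sqrt{L_{k+1}}>1-2^{-n}\quad(k\in J_n),\qquad\sum_{k\in J_n}e^{-c_n/d_k}\ge1,$$

where $c_n=(\ln2^{n+2}+D/2)^2$.

Make the indices in $J_n$ active with level $2^{-n}$, and take $B=\varepsilon=1$. The jumps then have the required Lipschitz constants. For $k_i\in J_n$ we have $\mathbf P(E_i)\ge c_0e^{-c_n/d_{k_i}}$. Hence $\sum\mathbf P(E_i)=\infty$, and Lemma 1 applies.

*End of proof of Theorem 4.*

The function $c/s$ does not satisfy (10). The next theorem shows that this difference between the two cases of Definition 4 cannot be removed.

**Theorem 5.** Let $\psi:(0,\infty)\to[0,\infty)$ be non-increasing, and let the integral (10) diverge. Then there are stopping times $t_k$, $k\in\mathbb N_0$, not depending on $x_0$, with

$$d_k\le1,\qquad\mathbf E\sum_ke^{-\psi(d_k)}<\infty,$$

and $1$-Lipschitz jump functions with $g_k(0)=0$, having the following property. The equation $dx=x\,dw$ with these jumps has a dissipative Lyapunov function, but $\limsup_{t\uparrow t_\infty}|x(t)|\ge1$ almost surely whenever $|x_0|\ge1/2$.

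*Proof of Theorem 5.*

*Step 1: the scales.* Put $\psi_0=0$ and, for $j\ge1$,

$$\psi_j=\psi(2^{1-j}),\qquad\delta_j=\psi_j-\psi_{j-1}\ge0,\qquad\mu_j=\tfrac12\sqrt{2^{-j}\delta_j}.$$

The integral (10) is at most $\sum_j\sqrt{2^{-j}\psi_{j+1}}$, so $\sum_j\sqrt{2^{-j}\psi_j}=\infty$. Since $\sqrt{\psi_j}\le\sum_{i\le j}\sqrt{\delta_i}$, the last series is at most $8\sum_i\mu_i$. Thus $\sum\mu_j=\infty$.

The indices with $\delta_j<j^2$ contribute a finite amount to this sum. So there are disjoint finite sets $J_1,J_2,\dots$ contained in $\{j:\delta_j\ge j^2\}$ with $\sum_{j\in J_n}\mu_j\ge n\ln2$.

*Step 2: the moments.* Let $Y(t)=w(t)-t/2$ and $\ell=\ln(4/3)$. A *phase* $j$ lasts at most $2^{-j}$. It is *passed* if the increment of $Y$ from its beginning stays above $-\ell$ for the time $2^{-j}$ and is then at least $\mu_j$. It ends at once, as a failure, if the increment reaches $-\ell$.

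Let $p_j$ be the probability of passing, and write $s=2^{-j}$. We have

$$\mathbf P\{Y(s)\ge\mu_j\}\ge c_0e^{-2\mu_j^2/s-s/2}.$$

Given $Y(s)=z\ge0$, the Brownian bridge reaches $-\ell$ with probability $e^{-2\ell(\ell+z)/s}\le e^{-2\ell^2}$. Hence $p_j\ge c_1e^{-\delta_j/2}$ for an absolute constant $c_1\in(0,1)$.

A *step of type $n$* runs the phases $j\in J_n$ in decreasing order of $j$. It ends at the first failure, or when all phases are passed. In the latter case it is *successful*, which has probability $\pi_n=\prod_{j\in J_n}p_j$.

A step that ends in phase $j$ has length $d\le2^{1-j}\le1$. Therefore

$$\mathbf Ee^{-\psi(d)}\le\sum_{j\in J_n}e^{-\psi_j}\prod_{i\in J_n,\ i>j}p_i\le\pi_n\sum_{j\in J_n}c_1^{-j}e^{-\psi_j/2}\le\pi_n\sum_{j\in J_n}c_1^{-j}e^{-j^2/2}.$$

For $n=1,2,\dots$ in turn, perform $N_n=\lceil1/\pi_n\rceil$ steps of type $n$. Let $t_1,t_2,\dots$ be the ends of the steps. Since $1\le N_n\pi_n\le2$ and the sets $J_n$ are disjoint,

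$$\mathbf E\sum_ke^{-\psi(d_k)}\le2\sum_{j\ge1}c_1^{-j}e^{-j^2/2}<\infty .$$

The steps are independent by the strong Markov property, and $\sum N_n\pi_n=\infty$. So almost surely infinitely many are successful.

*Step 3: the jumps.* Put $q_k=2^{-n}$ if the step starting at $t_k$ has type $n$. Let $G_k(x)=x+g_{k+1}(x)$ equal $x$ on $[0,q_k/2]$, equal $q_k$ on $[3q_k/4,\infty)$, and be affine in between. Then $g_{k+1}$ is $1$-Lipschitz.

On each step, $x(t)=x(t_k)e^{Y(t)-Y(t_k)}$ and $Y(t_{k+1})-Y(t_k)\ge-\ell$. Thus $|x(t_k)|\ge q_k$ implies $|x(t_{k+1})|=q_k\ge q_{k+1}$. If $|x_0|\ge1/2$, it follows that $|x(t_k)|\ge q_k$ for all $k$. Every successful step then ends with $|x(t_{k+1}-)|\ge1$.

Finally, put $v_k(x)=\max\{|x|,\min(2|x|,q_k)\}$, so that $|x|\le v_k(x)\le2|x|$. Treating $|z|\le q_k/2$ and $|z|>q_k/2$ separately gives

$$v_{k+1}(G_k(z))\le\min(2|z|,q_k).$$

By optional stopping, $\mathbf E\{|x(t_{k+1}-)|\mid\mathfrak F_{t_k}\}=|x(t_k)|$. Hence

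$$\mathbf E\{V_{k+1}\mid\mathfrak F_{t_k}\}\le\min(2|x(t_k)|,q_k)\le V_k-(|x(t_k)|-q_k)^+ .$$

Since $q_k\to0$, the functions $u_k=(|x|-q_k)^+$ satisfy (9).

*End of proof of Theorem 5.*

When the series in (11) diverges, stability can still follow from a large enough decrease of the Lyapunov function near zero.

**Theorem 6.** Fix $B,D>0$ and put $p_*=1/(2B^2D)$.

1. Let (4) hold and $d_k\le D$, with no restriction on the jumps. Suppose that there is a dissipative Lyapunov function with

$$u_k(t,y,h,x)\ge\exp(-p\ln^2|x|)\qquad\text{for }0<|x|\le r_1\text{ and all }k,t,y,h,$$

where $r_1>0$ and $0<p<p_*$. Then the system is asymptotically stochastically stable on the whole.

2. Part 1 is false for $p=p_*$, and hence for all larger $p$. There is a counterexample with $t_k=kD$, Lipschitz coefficients, all $L_k<1$, and $lv_k=-\rho(|x(t_k)|)$. Here $\rho$ is continuous, strictly increasing and unbounded, and $\rho(0)=0$.

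*Proof of Theorem 6.*

*Part 1.* Fix $\varepsilon\in(0,r_0)$. Since $p<p_*$, there is a positive $\delta<\min(r_1,\varepsilon e^{-\kappa D})$ such that

$$p_*\bigl(\ln(\varepsilon/r)-\kappa D\bigr)^2\ge p\ln^2r\qquad(0<r\le\delta).$$

By (13) and (14), on $\{|x(t_k)|\le\delta\}$ the conditional probability that $|x|$ exceeds $\varepsilon$ on $[t_k,t_{k+1})$ is at most $U_k$. Therefore

$$\mathbf P\{X_n^*>\varepsilon\}\le\mathbf P\{X_n>\delta\}+\mathbf E\sum_{k\ge n}U_k .$$

The proofs of (18) and of $X_n\downarrow0$ did not involve $Z$. So the right side tends to zero along $\mathbb I$. For $n=0$ it also tends to zero as $x_0\to0$, uniformly in $y,h$. These are the two requirements of Definition 3.

*Part 2.* Write $p=p_*$. Put $\rho(0)=0$, $\rho(r)=\exp(-p\ln^2r)$ for $0<r\le1$, and $\rho(r)=r$ for $r\ge1$. Use the system of Lemma 1 with $t_k=kD$, $k_i=i-1$ and

$$q_i=\tfrac14e^{-\ell_i},\qquad \ell_i>0,\qquad p\,\ell_i^2=\ln(i+i_0)+2\ln\ln(i+i_0).$$

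Here $i_0$ is large enough that $q_1\le1/8$. Then $\rho(4q_i)=1/\bigl((i+i_0)\ln^2(i+i_0)\bigr)$ is summable.

Choose $\varepsilon$ with $\ln(16\varepsilon)+B^2D/2=-1$. The Gaussian tail asymptotics give

$$\mathbf P(E_i)=\mathbf P\{\mathcal N>\sqrt{2p}\,(\ell_i-1)\}\sim\frac{e^{2p\ell_i-p}}{2\sqrt{\pi p}\;\ell_i}\,\rho(4q_i).$$

As $\ell_i\sim\sqrt{(\ln i)/p}$, this exceeds $1/i$ for large $i$. By Lemma 1, $\limsup_{t\to\infty}|x(t)|\ge\varepsilon$ almost surely for $x_0\neq0$.

It remains to give the Lyapunov function. Put

$$v_k(x)=\mathbf E\Bigl\{\sum_{j\ge k}\rho(|x(t_j)|)\Bigm|x(t_k)=x\Bigr\}.$$

By (19), the norm is at least halved at each step while it exceeds $1$. Once it is at most $1$, all later values satisfy $|x(t_j)|\le4q_j$. Also $|x(t_j)|\le8|x|$ by Lemma 1. Hence

$$\rho(|x|)\le v_k(x)\le\sum_{j\ge0}\rho(2^{-j}|x|)+\sum_{j\ge1}\rho\bigl(\min(8|x|,4q_j)\bigr).$$

Both series converge locally uniformly. So the right side is continuous and non-decreasing in $|x|$, and it vanishes at zero. This gives (6), and the Markov property gives $lv_k=-\rho(|x(t_k)|)$.

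*End of proof of Theorem 6.*

## 4. Stability on the whole of a system of random structure with linear jumps

We now apply Theorem 2 in the setting of [1]. Let $\mathbb I=\mathbb N_0$, and let the moments be non-random with $t_\infty<\infty$. Let $a,b$ be Lipschitz in $x$, uniformly in $(t,y)$, and vanish at $x=0$.

Let $w,\xi,\eta$ be independent and generate the filtration, with $\eta_k$ observed at $t_k$. Here $\xi$ is a homogeneous Markov chain, and $\eta$ is an irreducible Markov chain on a finite set, with transition matrix $\Pi$ and stationary law $\pi$. The jumps are

$$\Delta x(t_k)=\sigma_k\,\Lambda(\xi(t_k-),\eta_k)\,x(t_k-),\qquad\sigma_k\downarrow0,\quad\sum\sigma_k=\infty,\quad\sum\sigma_k^2<\infty,\tag{21}$$

with $m\times m$ matrices $\Lambda(y,h)$. Thus $\sum L_k<\infty$, and Theorem 3 rules out a uniform decrease.

**Theorem 7.** In this setting, suppose that for each $y$ all eigenvalues of $\bar\Lambda_y=\sum_h\pi_h\Lambda(y,h)$ have negative real parts. Then the system is asymptotically stochastically stable on the whole. In particular, $x(t_\infty-)=0$ almost surely.

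*Proof of Theorem 7.* We correct a quadratic form by a solution of the Poisson equation, a standard device in stochastic approximation [11]. Let $P_y>0$ solve $\bar\Lambda_y^TP_y+P_y\bar\Lambda_y=-I$. The matrices

$$S_y(h)=\Lambda(y,h)^TP_y+P_y\Lambda(y,h)+I$$

have $\pi$-mean zero. So there are symmetric matrices $Q_y(h)$ with $Q_y-\Pi Q_y=\Pi S_y$. Put

$$W_k(y,h,x)=x^T\bigl(P_y+\sigma_kQ_y(h)\bigr)x .$$

For $k\ge k_0$ with $k_0$ large, $W_k$ lies between two fixed positive multiples of $|x|^2$.

Write $\sigma=\sigma_{k+1}$. Expanding and using the equation for $Q_y$, we get

$$\sum_{h'}\Pi_{hh'}W_{k+1}\bigl(y,h',z+\sigma\Lambda(y,h')z\bigr)=z^T\bigl(P_y+\sigma Q_y(h)-\sigma I\bigr)z+O(\sigma^2)|z|^2 .$$

Condition on the state $(y,h,x)$ at $t_k$, and let $z=x(t_{k+1}-)$. Itô's formula gives $\mathbf Ezz^T=xx^T+O(d_k)|x|^2$.

The chain $\xi$ moves during $(t_k,t_{k+1}]$ with probability $O(d_k)$. Given the path of $\xi$, the mean of $|z|^2$ is $O(|x|^2)$. So this event contributes $O(d_k)|x|^2$. Since $\eta_{k+1}$ is conditionally independent of $(z,\xi)$, we obtain for $k\ge k_0$

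$$\mathbf EW_{k+1}\le(1+\epsilon_k)W_k-\sigma_{k+1}|x|^2,\qquad\epsilon_k=C\bigl(d_k+\sigma_{k+1}^2+\sigma_k-\sigma_{k+1}\bigr).$$

The series $\sum\epsilon_k$ converges. Hence $v_k=W_k\prod_{j\ge k}(1+\epsilon_j)$ satisfies (6), (7) and (9), with $u_k=\sigma_{k+1}|x|^2$.

For $k<k_0$ take $u_k=0$ and $v_k=C_k|x|^2$, choosing large constants $C_k$ by backward induction. Theorem 2 and Remark 1 now apply.

*End of proof of Theorem 7.*

## 5. Model example

Consider the scalar equation

$$dx=a(\xi(t))\,x\,dt+b(\xi(t))\,x\,dw,$$

where $\xi$ is a two-state Markov chain independent of $w$. We take the coefficients from the first example in [1]: $(a,b)=(1,\,0.3)$ in state $1$ and $(a,b)=(-0.5,\,2.1)$ in state $2$. Since $2a+b^2\le4$ in both states, $e^{-4t}x^2(t)$ is a supermartingale between jumps.

**Case 1: one concentration point.** For $k\ge1$, let $t_k=2-1/k$ and $\Delta x(t_k)=\eta_kx(t_k-)/(k+2)$. Here $\eta$ is an independent irreducible chain on $\{1,-2\}$ with a symmetric transition matrix. In the long run, half of the jumps increase $|x|$. But $\bar\Lambda_y=-1/2$, so Theorem 7 gives stability and $x(2-)=0$.

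**Case 2: infinitely many concentration points.** Let $\mathbb I=\mathbb N_0\times\mathbb N_0$ in lexicographic order, and let $t_{(n,j)}=n+1-2^{-j}$. Put $x(t_{k+1})=e^{-3d_k}x(t_{k+1}-)$. The explicit solution has left limits at the integers, and we continue it there by continuity.

The function $v_k=x^2$ is dissipative, with $u_k=(1-e^{-2d_k})x^2$. For $\theta=(1-e^{-3/2})^2$ the sum in (11) is empty, so $Z=1/2$. The system is stable by Theorem 2.

**Case 3: concentration with probability one half.** Let $t_1=1$. Put $\zeta_k=1/k$ if $w(1)>0$, and $\zeta_k=1$ otherwise. For $k\ge1$ define

$$t_{k+1}=\min\bigl\{t_k+1,\ \inf\{t>t_k:|w(t)-w(t_k)|=\zeta_k\}\bigr\}.$$

On $\{w(1)>0\}$ the conditional mean of $d_k$ is at most $k^{-2}$, so $t_\infty<\infty$. On the complement the $d_k$, $k\ge1$, are independent and identically distributed, so $t_\infty=\infty$.

Let the jumps depend on their moments:

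$$\eta_{k+1}=d_k,\qquad x(t_{k+1})=\frac{k+1}{k+2}\,e^{-2\eta_{k+1}}\,x(t_{k+1}-).$$

By optional stopping, $v_k=x^2$ is dissipative, with $u_k=x^2/(k+2)$. For $\theta=(1-e^{-2}/2)^2$ we have $Z=1$, and Theorem 2 again gives stability.

## 6. Discussion

Condition (20) combines two mechanisms. A jump with $L_k\le\theta<1$ cannot erase an excursion, so the Lyapunov function detects it. A stronger jump is harmless if the interval before it is too short for an excursion to be likely. Series of the form $\sum e^{-c/d_k}$ also arise in stochastic approximation with sub-Gaussian noise [12].

For non-random moments indexed by $\mathbb N_0$, Theorem 4 has simple consequences. With equal intervals, the Lyapunov criterion is valid exactly when $\limsup L_k<1$. With unrestricted jumps, it is valid if $d_k=O(1/\ln k)$ and invalid if $d_k\ln k\to\infty$.

Stopping times need a stronger condition, because they can cut short every interval on which no excursion is developing. A function equal to $1/(s\ln^p(1/s))$ near zero satisfies (10) exactly when $p>2$.

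In formula (22) of [1], the passage from the moments $t_k$ to all times rests on a second-moment bound over one interval. The system in part 2 of Theorem 6 has Lipschitz coefficients, equal intervals and a uniformly decreasing Lyapunov function, yet it is unstable. A moment bound alone therefore does not justify that passage. Theorem 1 supplies the estimate that is needed.

The necessity statements concern the validity of the criterion over a class of systems. An individual system may be stable although (20) fails. In particular, renewal moments with unbounded intervals, treated in [4] under assumptions on the continuous-time generator, are not covered here.

## 7. Conclusion

For systems whose drift and diffusion are $O(|x|)$ near zero, Theorem 2 derives asymptotic stochastic stability from a dissipative Lyapunov function and a bound in probability on the quantity (11). It allows random jump moments and infinitely many concentration points. It needs no bound on the jumps when all moments lie in a fixed bounded interval. Theorem 4 shows that the condition is necessary and sufficient for non-random moments, and Theorem 5 shows that the integral test for stopping times is exact.

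We have assumed that the solution exists through intermediate concentration points, and we have not treated mean square stability. Finding exact conditions for these two properties is a natural next step.
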